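# How Many FIFO Queues Replace a Priority Queue for Packets with Heterogeneous Processing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single processor serves a buffer of $B$ unit-sized packets, each of which needs a known number of cycles between $1$ and $k$. A priority queue with push-out maximizes the number of transmitted packets. We determine how much of this throughput can be guaranteed online when the buffer is instead shared by $m$ FIFO queues, where only heads can be processed and any packet can be dropped at any time. For large $k$, all $m\le k/256$, and all $B\ge m^2\log^7k$, we find the excess of the optimal competitive ratio over $1$ up to absolute constant factors, for both deterministic and randomized policies. In this setting, a fixed number $m$ of queues gives deterministic ratio $\Theta\big((\log k/(\log\log k)^2)^{1/m}\big)$. A constant ratio is attainable exactly when $m=(\log k)^{\Omega(1)}$. For small fixed $\varepsilon$, ratio $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}\log k)$ queues.

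**Keywords:** Buffer Management, FIFO Queues, Priority Queues, Online Algorithms, Competitive Analysis.

## 1 Introduction

The packets that reach a network processor can differ greatly in the work they require. If this work is known on arrival, the best way to manage a bounded buffer is to process a packet with the least residual work and, on overflow, to push out one with the most [1]. This requires a priority queue with push-out, which is difficult to build in hardware.

Two simpler architectures have been proposed. Kogan, López-Ortiz, Nikolenko, Sirotkin, and Tugaryov [2] study a single FIFO buffer. They prove a guarantee logarithmic in the maximal work $k$, and they compare their policies with the priority queue by simulation. A subsequent paper [4] keeps a separate queue for each of the $k$ possible amounts of work. A real device lies between these extremes, with a limited number of FIFO queues. We ask what each additional queue is worth.

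### 1.1 Our Contributions

Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the best competitive ratios of deterministic and randomized policies with $m$ FIFO queues, measured against a priority queue with the same total buffer $B$. Section 1.3 gives the precise model. Throughout, $\log$ has base $2$ and
$$\lambda=\log\log k,\qquad \Lambda=\frac{\log k}{\lambda^2},\qquad L=\lceil\log k\rceil+1 .$$

**Theorem 1.** *Let $k$ exceed a sufficiently large absolute constant, let $1\le m\le k/256$, and let $B\ge m^2\log^7k$. Then the following bounds hold with absolute implied constants.*

| Number of queues | $\rho_{\rm det}-1$ | $\rho_{\rm rand}-1$ |
|---|---|---|
| $1\le m\le\lambda$ | $\Theta\big(m\Lambda^{1/m}\big)$ | $\Theta\big(\lambda/\log(2m)\big)$ |
| $\lambda\le m\le\log k$ | $\Theta\big(\lambda/\log(2m/\lambda)\big)$ | $\Theta\big(\lambda/\log(2m)\big)$ |
| $\log k\le m\le k/256$ | $\Theta\big(\log(k/m)/m\big)$ | $\Theta\big(\log(k/m)/m\big)$ |

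The hypotheses of Theorem 1 are assumed in all later statements.

Thus a second queue reduces the deterministic ratio to its square root, and a third to its cube root. Nevertheless, no fixed number of queues gives a constant ratio, even with randomization. A constant ratio needs $(\log k)^{\Omega(1)}$ queues, and the ratio tends to $1$ precisely when $m/\log k\to\infty$.

The unbounded ratios are not caused by the choice of benchmark. An *offline* policy with one FIFO queue gets half of the throughput of the priority queue, up to an additive term (Lemma 1). So for $m\le\log k$ the table also gives the order of the optimal ratio against the offline FIFO optimum.

The lower bounds for few queues come from a maximal inequality, which limits how often many queues can each hold a large share of the recent arrivals. The upper bounds come from a decomposition of the input into *windows*, whose sizes vary by a factor of only $O(\log k)$. One queue can serve windows of one size. We construct a device, the *sorter*, that uses $O(d^2)$ queues to serve all sizes in a range of ratio $\Omega(d)$ with a constant loss.

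Section 2 treats many queues and Section 3 treats few. Proofs omitted there are given in the Appendix.

### 1.2 Related Work

Keslassy et al. [1] introduced buffer management with heterogeneous processing and proved the optimality of the priority queue. The paper closest to ours is [2], with journal version [3]. It studies the greedy push-out policy PO and a lazy variant LPO. It shows that LPO is $(\ln k+3+o(1))$-competitive against the FIFO optimum, and it gives lower bounds of about $\log_Bk$ for these two particular policies. Our lower bounds apply to all policies in our model. Our sieve is a variant of PO, our epochs and rounds resemble the iterations of LPO, and inputs with decreasing work are already used in [2].

A different relaxation keeps the transmission order FIFO but lets the processor work inside the queue, as LPO does. With priority processing, a lazy policy is then $2$-competitive [5]. Our model excludes this kind of access. Architectures with one queue per amount of work are studied in [4, 6]. Azar and Gilon [7] consider FIFO buffers whose packets also carry values.

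Approximating a priority queue by FIFO queues is a central task in programmable packet scheduling. SP-PIFO [8], AIFO [9], and PACKS [10] are designs of this kind, and the last two act on the quantile of a packet among recent arrivals, as our sorter does. Scully and Harchol-Balter [11] study limited numbers of priority levels for mean response time under stochastic arrivals. We know of no earlier tight worst-case relation between throughput and the number of queues for heterogeneous processing.

We use several standard tools: geometric rounding, classify-and-randomly-select [12], the one-sided Hardy–Littlewood maximal inequality [13], and Doob's inequality [14].

### 1.3 Model Description

We use the slotted single-core setting of [2]. Each packet has an integer *work* $r\in[1,k]$, revealed on arrival. Its *class* is $\lceil\log r\rceil$, so there are $L$ classes. An *$m$-queue policy* keeps at most $B$ packets in total in $m$ FIFO queues. A slot has three phases.

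1. *Arrival.* Packets arrive one at a time. Each is rejected or appended to a queue. The policy may also drop any stored packets. Packets never move between queues.
2. *Processing.* The head of at most one queue receives one cycle. A head keeps its progress when the processor turns to another queue.
3. *Transmission.* A packet whose work is complete leaves the buffer and earns one unit.

Unlike in [2], a drop need not be caused by an arrival at a full buffer. Our policies use this freedom, and they know $k$. The lower bounds therefore also cover the more restrictive push-out rule.

Let $\mathrm{OPT}^*(\sigma)$ be the optimal offline throughput on a finite input $\sigma$ with buffer $B$ and unrestricted processing order. A policy is *$\rho$-competitive* if $\mathrm{OPT}^*(\sigma)\le\rho\,\mathbb E[\mathrm{ALG}(\sigma)]+C$ for all $\sigma$, with $C$ independent of $\sigma$. In particular, the adversary is oblivious.

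We use one result of [1]. Let SRPT be the online policy that processes a packet of least residual work and, on overflow, discards a packet of greatest residual work, possibly the arriving one. Then SRPT transmits $\mathrm{OPT}^*(\sigma)$ packets.

### 1.4 Proposed Algorithms

**Rounded priority queue (RPQ).** For $m\ge2$, put $\mu=\lfloor m/2\rfloor$ and $\delta=(k/\mu)^{1/\mu}-1$. Leave work $r\le\mu$ unchanged. Round work $r>\mu$ to $\lfloor\mu(1+\delta)^i\rfloor$, where $i$ is least with $\mu(1+\delta)^i\ge r$. The rounded work lies in $[r,(1+\delta)r]$ and takes at most $m$ values.

RPQ has one queue per value. It simulates SRPT on the rounded input, breaking processing ties in favor of older packets. Among stored packets of equal rounded work, the simulation only ever processes the oldest. So RPQ can copy every action, idling when the real packet has already finished.

The other policies are built from two components.

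**Algorithm 1: a sieve of capacity $s$.** This is a single queue. When a packet $p$ is offered:

1. If the queue holds fewer than $s$ packets, append $p$.
2. Otherwise, if the class of $p$ is below the largest stored class, drop the *last* packet of the largest class and append $p$.
3. Otherwise, reject $p$.

A *sorter* has integer parameters $d\ge8$, a power of two, and $b\ge17Ld$. Put
$$u=db,\qquad w=32u,\qquad S=dw .$$
We call $S$ its *reach*. The sorter works in *rounds*. All packets offered so far in a round, whether still stored or not, are ordered by class and then by arrival. The *rank* of a packet is its current position in this order, so ranks never decrease. There are $d$ *bands*. Each band owns a sieve of capacity $u$ and an *open block*, which is a plain FIFO queue.

**Algorithm 2: a sorter.**

1. A packet with rank $i$ on arrival belongs to band $\lceil i/w\rceil$. Reject it if $i>S$.
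2. Packets of the same band and class go alternately to the sieve and to the open block of that band.
3. When a block receives its $b$-th packet, close it and open a new one.
4. Discard a closed block, with its contents, as soon as one of the $b$ packets it received has rank above $S$.
5. In each available slot, process a head of smallest class.
6. After $S/256$ transmissions in a round, drop everything and start a new round.

By step 4, at most $S/b=32d^2$ closed blocks coexist. Hence a sorter needs at most $33d^2$ queues and at most $S+db+du\le2S$ buffer space.

**Dealing.** To run $J$ components together, we offer the $i$-th packet of each class to component $i\bmod J$, and we give slot $t$ to component $t\bmod J$.

**Epochs.** Call an interval of slots *$N$-rich* if some $N$ packets arriving in it can all be completed in it with an unlimited buffer. Starting from the first slot, repeatedly cut off the shortest $B$-rich interval. These intervals are the *epochs*. An epoch has at least $B$ slots, and its end can be recognized online.

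**Lemma 1.** *If the input has $Y$ epochs and $\mathrm{OPT}_1$ is the offline optimum with one FIFO queue, then $YB\le\mathrm{OPT}_1\le\mathrm{OPT}^*\le2B(Y+1)$.*

*Proof.* All non-idling orders finish a given set of packets at the same time. So one FIFO queue can complete the $B$ witnesses of each epoch within that epoch.

Conversely, consider what any schedule transmits during an epoch. At most $B$ of these packets arrived before the epoch. By minimality, at most $B-1$ others are transmitted before the last slot, and at most one is transmitted in that slot. After the last epoch, at most $B$ packets are stored and fewer than $B$ arrive. ∎

## 2 Competitiveness with Many Queues

With more than about $\log k$ queues, rounding is optimal up to a constant factor in the loss. The proof is in the Appendix.

**Theorem 2.**

1. *Every randomized $m$-queue policy has competitive ratio $1+\Omega(\min\{1,\log(k/m)/m\})$.*
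2. *If $m\ge2$ and $\delta\le1/2$, then RPQ is $\frac{1+m/B}{1-\delta}$-competitive.*

## 3 Competitiveness with Few Queues

In this section $m\le\log k$, except in the concluding proof of Theorem 1.

### 3.1 Lower Bounds

**Theorem 3.** *Every deterministic $m$-queue policy has competitive ratio $\Omega(m\Lambda^{1/m})$ if $m\le\lambda$, and $\Omega(\lambda/\log(2m/\lambda))$ if $\lambda\le m\le\log k$.*

**Theorem 4.** *For $m\le\log k$, every randomized $m$-queue policy has competitive ratio $\Omega(\lambda/\log(2m))$.*

Both proofs are in the Appendix. The adversary releases groups of rapidly decreasing work. Occasionally it pauses for just long enough to process the last few groups. A queue can profit from such a pause only by giving up its older packets, so each queue serves essentially one pause length. The maximal inequality bounds how well $m$ queues can serve their lengths simultaneously.

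### 3.2 Upper Bound on the Competitive Ratio of SIEVES

Let $m\le\lambda$, $E=\lceil(\log\Lambda)/m\rceil+3$, and $d=2^E$. The policy SIEVES runs $m$ sieves by dealing.

It works in *phases*, which are divided into *stages* $i=0,1,\dots,E$. Stage $i$ consists of $2^i$ epochs, so it is $N_i$-rich for $N_i=2^iB$. During stage $i$, sieve $q\in\{1,\dots,m\}$ has capacity
$$2^is_q,\qquad s_q=\left\lfloor\frac{B}{16md^q}\right\rfloor .$$
These capacities sum to at most $B$. A phase ends after the first stage $i$ by whose end the phase has produced at least $N_i/(256md)$ transmissions. All packets are then dropped and a new phase starts. We will show that no phase lasts beyond stage $E$.

**Theorem 5.** *For $m\le\lambda$, SIEVES is $O(m\Lambda^{1/m})$-competitive.*

An *$(n,y)$-window* is an interval, split into two consecutive parts, together with an integer $\theta\ge0$, such that:

- at least $n$ packets of class at most $\theta$ arrive in the first part;
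- the second part has at least $y2^\theta$ slots.

We call $n$ the *weight* of the window. Once $\theta$ is fixed, packets of class at most $\theta$ are called *small*. For a component, we count only the packets and slots that it receives. Under dealing among $J$ components,
$$\text{an }(n,y)\text{-window is an }(n/J-L,\ y/J-1)\text{-window for each component.}\tag{1}$$

**Lemma 2.** *Let $I=[t_1,t_2)$ be $N$-rich. Let $R\ge2$ and $W\ge1$ be integers, and let $\Delta$ be a positive even integer with $R^W\Delta\ge\min\{|I|,Nk\}$. Then $[t_1,t_2+\Delta)$ contains disjoint $(n_j,n_j/(4R))$-windows such that*
$$\frac N{4W}\le n_j\le\frac N2\qquad\text{and}\qquad\sum_jn_j\ge\frac N8 .$$

*Proof.* Put $T=t_2+\Delta$. For $1\le j<W$ let
$$I_j=\{t\in I:R^{j-1}\Delta<T-t\le R^j\Delta\},$$
and let $I_W$ be the rest of $I$. Suppose $\nu_j$ of the $N$ witnesses arrive in $I_j$. Their total work is at most $R^j\Delta$. For $j<W$ this holds because they are completed before $T$, and for $j=W$ it holds by hypothesis.

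If $\nu_j>0$, at least $n_j=\nu_j/2$ of these packets have work at most $2R^j\Delta/\nu_j$. They are small for some $\theta$ with $2^\theta\le4R^j\Delta/\nu_j$. Extend $I_j$ by the next $R^{j-1}\Delta/2\ge n_j2^\theta/(4R)$ slots. This gives a window that ends at time $T-R^{j-1}\Delta/2$, so windows whose indices have equal parity are disjoint.

Discard the indices with $\nu_j<N/(2W)$, which together account for at most $N/2$ witnesses. Of the rest, keep the parity with the larger total weight. ∎

**Lemma 3.** *Fix $\theta$, and consider a sieve over a period in which it drops packets only as in Algorithm 1. Its capacity may increase during the period.*

1. *Suppose the capacity stays in $[s,s']$, at least $s+s'$ small packets are offered, and at the end the sieve has no small head. Then it transmits at least $s$ packets in the period.*
2. *If it transmits $z$ packets in the period, it spends at most $(z+1)2^{\theta+1}$ cycles on small packets.*

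*Proof.* (1) If no small packet is rejected or dropped, all but at most $s'$ of the offered small packets are transmitted. Otherwise, consider the last such loss. Just after it, the sieve is full of small packets. These are not dropped later in the period, and they precede all later arrivals. Since no small head remains, all of them are transmitted.

(2) A head is dropped only if it is the sole packet of the largest class. So between two transmissions, successive heads have strictly decreasing classes. The small ones receive at most $\sum_{i\le\theta}2^i<2^{\theta+1}$ cycles in total. ∎

*Proof of Theorem 5.* For large $k$ we have $E\ge\lambda/(2m)$, and therefore
$$d^m\ge8^m\Lambda\ge1+4m^2\Lambda\ge1+\frac{\log k}{E^2}.\tag{2}$$
Also $d\le16\Lambda^{1/m}$ and $d^m\le\log^5k$.

Suppose a phase completes stages $0,\dots,E$. Let $\tau_i$ be the minimum of $N_ik$ and the length of stage $i$. Since $\tau_0\le Bk$ and $\tau_E\ge B$, some $i<E$ satisfies $\tau_i\le k^{1/E}\tau_{i+1}$.

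Let $\Delta$ be the largest even integer not exceeding $\tau_{i+1}$, and take $R=d$ and $W=d^m$. By (2), $R^W\ge2k^{1/E}$, so Lemma 2 applies to stage $i$. It gives disjoint windows inside stages $i$ and $i+1$, of total weight at least $N_i/8$.

Consider one of them, of weight $n$. By the assumption on $B$,
$$n\ge B/(4d^m)\ge\max\{4mL,\,24md\}.$$
Let $q\ge1$ be least with $N_i/(4d^q)\le n$. Then $q\le m$ and $n\le N_i/(2d^{q-1})$. Hence $s=2^is_q$ satisfies
$$\frac n{16md}\le s\le\frac n{4m}.$$
During the window, the capacity of sieve $q$ stays in $[s,2s]$. By (1), this sieve is offered at least $n/m-L\ge3s$ small packets in the first part.

If the sieve has no small head at one of its processing steps in the second part, then by Lemma 3(1) it has transmitted $s$ packets in the window. Otherwise it spends at least $(n/(4md)-1)2^\theta$ cycles on small packets, and by Lemma 3(2) it transmits at least $n/(8md)-3/2$ packets. In either case it transmits at least $n/(16md)$.

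Summing over the windows gives $N_i/(128md)=N_{i+1}/(256md)$ transmissions by the end of stage $i+1$. So the stopping condition holds by stage $E$, as promised.

A phase that ends after stage $i$ has fewer than $2^{i+1}$ epochs. It therefore earns at least $B/(512md)$ per epoch. The last, unfinished phase has fewer than $2d$ epochs. By Lemma 1, the competitive ratio is at most $1024md=O(m\Lambda^{1/m})$. ∎

### 3.3 Upper Bounds for Policies Built from Sorters

**Theorem 6.**

1. *For $\lambda\le m\le\log k$, there is a deterministic $O(\lambda/\log(2m/\lambda))$-competitive $m$-queue policy.*
2. *For $1\le m\le\log k$, there is a randomized $O(\lambda/\log(2m))$-competitive $m$-queue policy.*

The main step is to show that, for every threshold $\theta$ at once, a sorter keeps a constant fraction of the small packets accessible.

**Lemma 4.** *Fix $\theta$. Consider a period within a round of a sorter, at whose end the round is still running and no head is small. If $n\ge4w$ small packets were offered in the period, then at least $n/256$ packets were transmitted in it.*

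*Proof.* We first prove the following claim. Let $P$ be an initial segment of the rank order at the end of the period. Suppose that $|P|\le S$, that all packets of $P$ are small, and that $n\ge4w$ of them arrived in the period. Then at least $n/256$ packets were transmitted in the period.

Number the packets of $P$ by arrival. Everything that precedes a packet of $P$ in the rank order belongs to $P$. So the $i$-th packet had rank at most $i$ on arrival, and its band is at most $\lceil i/w\rceil\le d$. Call the packet *high* if its band equals $\lceil i/w\rceil$, and *low* otherwise.

*Case 1: at least $n/2$ low packets arrived in the period.* Call band $j$ *pure* once $jw$ packets of $P$ have arrived. A packet that enters a pure band $j$ has rank at most $jw$. It therefore precedes one of those $jw$ packets, and so it belongs to $P$. Thus the low packets are exactly the packets that enter pure bands.

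By alternation, at least $n/4-dL$ low packets of the period go to blocks. At most $db$ of them go to a block that was already open when its band became pure. Every other such block receives only packets of $P$, whose ranks are at most $S$, so it is not discarded. As no head is small, it is empty at the end of the period. The number of transmissions in the period is therefore at least
$$n/4-dL-db\ge n/4-2u\ge n/256 .$$

*Case 2: at least $n/2$ high packets arrived in the period.* The high packets of band $j$ have numbers in $((j-1)w,jw]$. The $n$ consecutive numbers of the period meet at most $n/w+2$ such ranges. Suppose $y$ bands receive at least $w/4$ high packets each in the period. Then
$$n/2\le yw+(n/w+2)\,w/4,$$
so $y\ge n/(4w)-1/2\ge n/(8w)$.

The sieve of each of these bands is offered at least $w/8-L\ge2u$ small packets. By Lemma 3(1), it transmits at least $u$ packets. The total is at least $yu\ge n/256$, which proves the claim.

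Now suppose that $S$ or more small packets had been offered in the round. Apply the claim to the $S$ packets of least rank, taking the whole round so far as the period. It gives $S/256$ transmissions, so the round would have ended. Hence fewer than $S$ small packets have been offered, and the lemma follows by taking $P$ to be the set of all of them. ∎

**Lemma 5.** *Suppose a sorter has disjoint $(n_j,n_j/16)$-windows with $4S/d\le n_j\le S$. Then it transmits at least $\sum_jn_j/512$ packets overall.*

*Proof.* If a round ends within a window, charge that window to the $S/256\ge n_j/256$ transmissions of the round. Different windows are charged to different rounds.

Any other window, of weight $n$, lies inside one round. We show that it contains at least $n/256$ transmissions. If no head is small at some processing step of the second part, this is Lemma 4.

Otherwise at least $n2^\theta/16$ cycles go to small packets. The $i$-th packet of a class has rank at least $i$, so at most $S$ packets of each class pass step 1 in a round. The whole round therefore uses $Q\le LS/b+2d\le33Ld^2$ sieves and blocks. The bound of Lemma 3(2) also holds for a block, because a block loses at most one started packet. If the window contains $z$ transmissions, we obtain
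$$n2^\theta/16\le(z+Q)2^{\theta+1}.$$
Since $n\ge128db\ge64Q$, this gives $z\ge n/64$.

Each transmission is counted at most twice, once for each kind of window. ∎

*Proof of Theorem 6.* Group the epochs into consecutive pairs. Apply Lemma 2 to the first epoch of each pair, with $N=B$, $R=2$, $W=L$, and $\Delta\in\{B-1,B\}$ even. Together with Lemma 1, this gives disjoint $(n_j,n_j/8)$-windows with
$$\frac B{4L}\le n_j\le\frac B2,\qquad\sum_jn_j\ge\frac{\mathrm{OPT}^*}{32}-B.\tag{3}$$

Let $d\ge8$ be a power of two with $d^2\le m$, to be chosen below. Put
$$\gamma=d/4,\qquad J=\left\lceil\frac{2\log(4L)}{\log\gamma}\right\rceil\le3\lambda .$$
Let $S_1$ be the power of two in $(B/8,B/4]$. For $1\le t\le J$, sorter $t$ has reach $S_t=S_1/\gamma^{t-1}\ge B/(128L^2)$. By the assumption on $B$, its parameter $b=S_t/(32d^2)$ is an integer of size at least $17Ld$. The weight ranges $[S_t/\gamma,S_t]$ of Lemma 5 together cover $[B/(64L^2),\,B/8]$.

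(1) Suppose $m\ge6400\lambda$, and choose the largest $d$ with $100d^2\lambda\le m$. Run all $J$ sorters by dealing. They use at most $33d^2J\le m$ queues and at most $\sum_t2S_t\le B$ space.

By (1), a window of weight $n$ from (3) is an $(n',n'/16)$-window for every sorter, where $n'=n/(4J)$. This $n'$ lies in the range of some sorter, and we assign the window to that sorter. By Lemma 5, the policy transmits at least $\sum_jn_j/(2048J)$ packets. Its ratio is $O(J)=O(\lambda/\log(2m/\lambda))$.

If $\lambda\le m<6400\lambda$, Theorem 5 with $\lfloor\lambda\rfloor$ queues gives the required ratio $O(\lambda)$.

(2) Suppose $m\ge33\cdot64$, and choose the largest $d$ with $33d^2\le m$. Pick one of the $J$ sorters uniformly at random, and give it all packets and all slots. A window of weight $n$ from (3) is an $(n/4,n/64)$-window, and $n/4$ lies in the chosen range with probability at least $1/J$. By Lemma 5, the ratio is $O(J)=O(\lambda/\log(2m))$.

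For smaller $m$, run one sieve whose capacity $s$ is a uniformly random power of two in $[B/(16L),B/4]$. For a window of weight $n$, we have $n/4<s\le n/2$ with probability $\Omega(1/\lambda)$. In that event, Lemma 3 gives at least $\min\{s,\,n/16-1\}\ge n/32$ transmissions in the window. The ratio is $O(\lambda)$. ∎

*Proof of Theorem 1.* For $m\le\log k$, Theorem 2(1) shows that both optimal ratios are $1+\Omega(1)$. So subtracting $1$ does not change their order, and Theorems 3–6 give the first two rows.

For $m\ge\log k$, we have $\delta=O(\log(k/m)/m)$ and $m/B\le1/m$. Theorem 2 then gives the last row, except for the upper bound when $\delta>1/2$. In that case $\log(k/m)/m=\Omega(1)$, and the constant ratio of Theorem 6(1) with $\lfloor\log k\rfloor$ queues suffices. ∎

## 4 Conclusion

For one core and $B\ge m^2\log^7k$, we have determined the order of the throughput loss when $m\le k/256$ FIFO queues replace a priority queue. The first few queues bring polynomial improvements in the deterministic ratio. A constant ratio takes a power of $\log k$ queues, and a ratio tending to $1$ takes $\omega(\log k)$.

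Our constants are large, and we have not tried to optimize them. The trade-off remains open for smaller buffers, for several cores, and for policies that may drop packets only on overflow.

## Appendix

**Conventions for the lower bounds.** We may assume that a policy never idles with a nonempty buffer. Indeed, we can simulate the given policy and give each unused cycle to any head, which only makes packets finish earlier.

After $Bk$ slots without arrivals, the buffer is then empty. So a construction can be repeated until the additive constant is negligible. For a deterministic bound, it suffices to give one hard input for each deterministic policy. For a randomized bound, it suffices to give a distribution that is hard in expectation for every deterministic policy, and to repeat it independently.

### Proof of Theorem 2

**(1) Lower bound.** Put
$$n=64m,\qquad g=\lfloor B/n\rfloor,\qquad \varepsilon=\frac{\ln(k/n)}n,\qquad\alpha=\min\{1,\varepsilon/4\}.$$
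For $1\le i\le n$, let $x_i=\lfloor ke^{-\varepsilon i}\rfloor$. Since $ke^{-\varepsilon i}\ge n$ and $\varepsilon\ge(\ln4)/n$, we have
$$x_i/x_{i+1}\ge1+\varepsilon-1/n\ge1+\alpha .$$

Let $\xi_1,\dots,\xi_n$ be independent fair bits with sum $P$. Group $i$ consists of $g$ packets of work $x_i$, arriving in one slot. If $\xi_i=0$, the next arrivals come in the next slot. If $\xi_i=1$, they come after a *pause* of $gx_i$ slots, counting the arrival slot. After group $n$ comes a final burst of $B-(n-P)g$ packets of work $1$.

An offline schedule completes each paused group in its pause and stores the other groups. It transmits all $B+Pg$ packets. Let $\mathcal L$ be the number of packets that the policy fails to transmit. Suppose that before the burst it transmits $X$ packets and rejects or drops $D$. Then $\mathcal L\ge D$. Since it transmits at most $X+B$ in total, also $\mathcal L\ge Pg-X$.

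Call a packet *prompt* if it receives a cycle in the pause of its own group. At most $n$ of the $X$ transmitted packets receive a cycle outside the pauses. Among the others, let $X_0$ be prompt and $X_1$ not prompt.

Give each cycle of pause $i$ the price $1/x_i$, so that the total price is $Pg$. Each of the $X_0$ packets consumes a price of at least $1$, and each of the $X_1$ packets at least $1+\alpha$. Hence $F=Pg-X_0-X_1$ satisfies
$$\alpha X_1\le F\le\mathcal L+n .$$

Let $f_{q,i}$ be the number of packets of group $i$ appended to queue $q$, where rejected packets are counted with queue $1$. Let $j_q$ be the last group with a prompt packet in $q$, or $0$ if there is none. Define
$$\Psi=\sum_q\Big(\sum_{i\le j_q}f_{q,i}(1-\xi_i)+\sum_{i>j_q}f_{q,i}\xi_i\Big).$$
The packets in the first inner sums are not prompt, and by the FIFO rule they are gone before the burst. There are at most $D+X_1+n$ of them. The packets in the second inner sums belong to paused groups and are not prompt. There are at most $Pg-X_0=F+X_1$ of them. Therefore
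$$\Psi\le D+n+F+2X_1\le4(\mathcal L+n)/\alpha .$$

On the other hand, $\Psi=Pg-\sum_qZ_{q,j_q}$, where $Z_{q,j}=\sum_{i\le j}f_{q,i}(2\xi_i-1)$. The policy chooses $f_{q,i}$ before it learns $\xi_i$, so $(Z_{q,j})_j$ is a martingale. Doob's inequality gives
$$\mathbb E\max_jZ_{q,j}^2\le4\,\mathbb E Z_{q,n}^2=4\,\mathbb E\sum_if_{q,i}^2 .$$
Since $\sum_qf_{q,i}^2\le g^2$, the Cauchy–Schwarz inequality yields
$$\mathbb E\Psi\ge ng/2-2g\sqrt{mn}=ng/4\ge B/8 .$$

Thus $\mathbb E\mathcal L\ge\alpha B/32-n\ge\alpha B/64$, using $\alpha\ge1/(4n)$ and the assumption on $B$. As $\mathrm{OPT}^*\le2B$, the ratio is at least $1+\alpha/128$. Finally, $m\le k/256$ implies $\alpha=\Omega(\min\{1,\log(k/m)/m\})$.

**(2) Upper bound.** Let $\sigma'$ be the rounded input. RPQ transmits at least $\mathrm{OPT}^*(\sigma')$ packets, so it suffices to exhibit a good schedule for $\sigma'$.

Fix an optimal schedule $O$ for $\sigma$ that admits only packets it transmits, and put $h=\lfloor1+1/\delta\rfloor$. For each rounded value $x$, list the packets of $O$ with that value by arrival, and delete every $h$-th one. At least a $1-\delta$ fraction survives. Among any $n$ consecutive packets of the list, at most $n/(1+\delta)+1$ survive. Their rounded work therefore exceeds the original work of all $n$ packets by at most $x$.

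Using an unlimited buffer, serve the survivors of value $x$ in FIFO order, in the slots that $O$ devotes to value $x$. Finish any leftovers after $O$ is done.

Apply the preceding inequality from the start of the current busy period of this queue. It shows that whenever $O$ holds $\nu$ packets of value $x$, the queue has residual work at most $(\nu+1)x$. Only its head can be partly processed, so it holds at most $\nu+1$ packets. The total occupancy is thus at most $B+m$.

The residence intervals of the survivors can therefore be colored with $B+m$ colors so that intervals of equal color are disjoint. Keeping the $B$ largest color classes gives
$$\mathrm{OPT}^*(\sigma')\ge(1-\delta)\frac B{B+m}\,\mathrm{OPT}^*(\sigma).\qquad∎$$

### Staircase Inputs

Fix integers $K\ge2$ and $n$ with $K^n\le k$. At *step* $\tau\le n$, a group of packets of work $K^{n-\tau}$ arrives in one slot. Let $g$ be the size of this group. At this step, the packets of group $\tau-a+1$ have *age* $a$.

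The next group arrives either in the next slot or after a *pause of depth $a$*. Such a pause lasts
$$T_a=2gK^{n-\tau+a-1}$$
slots, counting the arrival slot. This is enough to complete the last $a$ groups if each has at most $g$ packets. The pause *marks* these groups.

Fix a deterministic policy and the history through the arrival of group $\tau$. Let $G(a)$ be the number of packets that the policy would transmit in these $T_a$ slots if nothing else arrived. For each queue $q$, define
$$p_q(\tau)=\max_{a\ge1}\frac{\text{number of packets of age at most }a\text{ that were appended to }q}{ag}.$$

**Lemma 6.** *If $g\ge K$, there are $a_1,\dots,a_m\in\{1,2,\dots\}\cup\{\infty\}$ such that, for every integer $a\ge1$,*
$$\frac{G(a)}g\le\sum_{q:\,a_q\le a}p_q(\tau)\,a_q+\frac{3m}K .$$
*Moreover, if the input ends at this step, queue $q$ transmits at most $3g/K$ further packets of age above $a_q$.*

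*Proof.* Consider the continuation with no more arrivals. A packet of age above $a$ has work at least $KT_a/(2g)$, and a queue contains at most one started packet. So in the first $T_a$ slots, a queue transmits at most $2g/K+1\le3g/K$ such packets.

Let $a_q$ be the least $a$ such that $q$ transmits a packet of age at most $a$ in the first $T_a$ slots, or $\infty$ if there is none. For $a<a_q$, queue $q$ contributes at most $3g/K$ to $G(a)$.

If $a_q$ is finite, the FIFO rule implies that all packets of age above $a_q$ have left $q$ within $T_{a_q}$ slots. So at most $3g/K$ of them are transmitted. The remaining packets of $q$ number at most $p_q(\tau)a_qg$. ∎

The next lemma is the discrete one-sided maximal inequality, summed over the queues.

**Lemma 7.** *Let $\mathcal T$ be a set of steps with group size $g$, and suppose at most $Ug$ packets are released up to its last step. Then for every $p>0$,*
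$$\sum_{\tau\in\mathcal T}\#\{q:p_q(\tau)\ge p\}\le U/p .$$

*Proof.* Fix $q$. Take the last $\tau\in\mathcal T$ with $p_q(\tau)\ge p$, and an interval of $a$ steps ending at $\tau$ in which $q$ receives at least $pag$ packets. Repeat with the steps that precede this interval.

The resulting intervals are disjoint and cover all such $\tau$. Their total length is at most the number of packets appended to $q$, divided by $pg$. Now sum over $q$. ∎

### Proof of Theorem 3

For $x,y>0$ define
$$H(x,y)=\int_0^\infty\frac{\min\{x,y/v\}}{1+v}\,dv=x\ln\Big(1+\frac yx\Big)+y\ln\Big(1+\frac xy\Big),$$
and put $H(0,y)=0$. This function is symmetric and increasing in both arguments, and
$$H(x,y)\le x\ln\big(e(1+y/x)\big).\tag{4}$$
We show that the ratio is at least $c/11$ whenever $c\ge2$ is a power of two with
$$c\,e^{H(m-1,\,12c)}\le\Lambda/24.\tag{5}$$

**The input.** Put
$$A=\lceil e^{H(m-1,12c)}\rceil,\qquad\ell=4cA,\qquad n=\ell(1+\log c),\qquad K=6mc .$$
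By (5), $cA\le\Lambda/12$. For large $k$ we also have $(1+\log c)\log K\le3\lambda^2$. Hence $K^n\le k$.

Group $0$ has $B$ packets and is not followed by a pause. It is followed by stages $i=0,\dots,\log c$. Stage $i$ has $\ell$ groups of size $g_i=2^i\lfloor B/(cA)\rfloor$. Thus $Ag_i\le B$. The assumption on $B$ gives $g_i\ge K$ and $n+1\le B/c$.

After releasing a group of size $g$ in some stage, the adversary looks for an $a\le A$ such that:

- the last $a$ groups belong to the current stage;
- at least half of them are unmarked;
- $G(a)\le ag/c$.

If such an $a$ exists, it makes a pause of depth $a$. Otherwise it does not pause.

Consider any initial part of this input, and let $M$ be the number of packets marked in it. An offline schedule can accept just the marked groups and complete each in the first pause that marks it. It never holds more than $A$ groups. Alternatively, it can accept only group $0$. So
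$$\mathrm{OPT}^*\ge\max\{B,M\}.$$
A pause of depth $a$ marks at least $ag/2$ new packets. Hence the policy transmits at most $2M/c$ packets in pauses. It transmits at most $n+1\le B/c$ packets at steps without a pause.

**Case 1: every stage marks more than $\ell/8$ groups.** The last stage alone gives $M\ge cB/4$. After the input ends, the policy transmits at most $B\le4M/c$ more packets. So $\mathrm{ALG}\le7\,\mathrm{OPT}^*/c$.

**Case 2: some stage marks at most $\ell/8$ groups.** Take the first such stage, and let $g$ be its group size. We find a step of this stage at which it pays to end the input.

Call a step of the stage *calm* if it is not among the first $A$ steps and, for every $a\le A$, at most half of the $a$ groups ending at that step are marked by the end of the stage. The covering argument of Lemma 7 shows that the second condition excludes at most $2\cdot\ell/8$ further steps. Since $A\le\ell/8$, at least $\ell/2$ steps are calm.

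The group of a calm step is unmarked, so no pause followed it. Therefore $G(a)>ag/c$ for all $a\le A$. Since $3m/K=1/(2c)$, Lemma 6 gives, at every calm step,
$$2c\sum_{q:\,a_q\le a}p_qa_q>a\qquad(1\le a\le A).\tag{6}$$

At most $B+2\ell g\le3\ell g$ packets are released by the end of the stage. By Lemma 7, the average of $\#\{q:p_q\ge p\}$ over the calm steps is at most $6/p$.

Let $\Pi(\tau)$ be the product of the $m-1$ largest of the numbers $1+2c\,p_q(\tau)$. Then
$$\ln\Pi(\tau)=\int_0^\infty\min\big\{m-1,\ \#\{q:p_q(\tau)\ge p\}\big\}\,\frac{2c\,dp}{1+2cp}.$$
Substituting $v=2cp$, we see that the average of $\ln\Pi$ over the calm steps is at most $H(m-1,12c)$. Fix a calm step $\tau$ with $\Pi(\tau)\le A$.

Number the queues so that $a_1\le\dots\le a_m$, and put $V_j=1+2c\sum_{q\le j}p_qa_q$. We claim that for $0\le j\le m-1$,
$$V_j\le\prod_{q\le j}(1+2cp_q)\le A\qquad\text{and}\qquad a_{j+1}\le V_j .$$
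The first assertion is trivial for $j=0$. Assume it for $j$, and take $a=\lfloor V_j\rfloor\in[1,A]$. If $a_{j+1}>a$, the left side of (6) is at most $V_j-1<a$, which is impossible. So $a_{j+1}\le V_j$. This in turn gives $V_{j+1}\le V_j(1+2cp_{j+1})$, and the induction continues.

Thus every $a_q$ is at most $A$. End the input at step $\tau$. By Lemma 6, the policy transmits at most $Ag+3mg/K\le2Ag$ further packets.

If the stage is stage $0$, then $Ag\le B/c$. Otherwise the preceding stage marked more than $(\ell/8)(g/2)=cAg/4$ packets, so $Ag\le4M/c$. In both cases
$$\mathrm{ALG}\le\frac{2M}c+\frac Bc+2Ag\le\frac{11}c\,\mathrm{OPT}^* .$$

**Choice of $c$.** First let $\lambda\le m\le\log k$. Put $z=\log(2m/\lambda)\ge1$ and $y=\lambda/(40z)$. By (4) and symmetry,
$$H(m,y)\le y\ln\big(e(1+20z2^z)\big)\le y\,(1+2z+\ln40)\le\lambda/4 .$$
If $y<24$, the claimed bound is trivial. Otherwise let $c$ be the largest power of two not exceeding $y/12$. The left side of (5) is at most $\lambda e^{\lambda/4}$, which is at most $\Lambda/24$ for large $k$. This gives ratio $\Omega(\lambda/z)$.

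Now let $m\le\lambda$. If $\Lambda^{1/m}<272$, the bound $\Omega(\lambda)$ just proved for $\lceil\lambda\rceil$ queues suffices. Otherwise choose a power of two $c$ with
$$\frac{\Lambda^{1/m}}{272}<\frac cm\le\frac{\Lambda^{1/m}}{136}.$$
Then $c>m$, and (4) gives $e^{H(m-1,12c)}\le(68c/m)^{m-1}$. Since $c\le2^m(c/m)$, the left side of (5) is at most $(136c/m)^m/68\le\Lambda/68$. This gives ratio $\Omega(m\Lambda^{1/m})$. ∎

### Proof of Theorem 4

Put
$$K=3m,\qquad N=\Big\lfloor\sqrt{\log k/\log K}\Big\rfloor,\qquad n=N^2,\qquad g=\lfloor B/N\rfloor,\qquad\eta=\frac1{\ln N}.$$
Use a staircase with groups $1,\dots,n$, each of size $g\ge K$. After each group, independently choose a depth $D\in\{0,\dots,N\}$ with
$$\Pr[D\ge a]=\eta/a\qquad(1\le a\le N).$$
Depth $0$ means no pause.

Since $Ng\le B$, an offline schedule transmits all marked groups. A group $\tau\le n-N+1$ stays unmarked with probability $\prod_{a\le N}(1-\eta/a)\le1/e$. Hence $\mathbb E[\mathrm{OPT}^*]\ge gn/4$.

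Fix a deterministic policy, and condition on the history through the arrival of group $\tau$. By Lemma 6, its expected gain in the following pause is at most
$$g\Big(\sum_{q:\,a_q\le N}p_q(\tau)\,a_q\Pr[D\ge a_q]+\Pr[D\ge1]\Big)\le\eta g\Big(\sum_qp_q(\tau)+1\Big).$$
All groups have the same size, so $p_q(\tau)\le1$. By Lemma 7, for every outcome,
$$\sum_\tau\sum_qp_q(\tau)\le\int_0^1\min\{mn,\,n/p\}\,dp=n(1+\ln m).$$

Outside the pauses, the policy transmits at most $n+B\le3\eta gn$ packets. Therefore $\mathbb E[\mathrm{ALG}]\le\eta gn(5+\ln m)$, and the ratio is at least
$$\frac{\ln N}{4(5+\ln m)} .$$
For $m\le\log k$ we have $\ln N=\Omega(\lambda)$, which proves the theorem. ∎
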